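# Task Similarity Sets the Exponent of Catastrophic Forgetting in Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Neural Tangent Kernel (NTK) regime, a continual learner that stores every past gradient never forgets. Practical methods store only a few, and their guarantees are proved one algorithm at a time. In this paper, we determine how much forgetting is unavoidable for any randomized learner with $p$ parameters and between $p\log^4T$ and $p^{1.001}$ bits of memory. On $T$ jointly realizable Gaussian tasks whose covariances agree within a factor $1\pm\eta$, the minimax forgetting is $T^{-\Theta(\alpha)}$, where $\alpha=\log(p/\eta)/\log p$. This holds from polynomial up to stretched-exponential horizons. In particular, a variation of $p^{-10}$ between tasks already forces a power law with bounded exponent, although $p$ examples determine the solution.

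## 1 Introduction

Continual learning (CL) asks a model to learn a stream of tasks without revisiting their data. Its main obstacle is Catastrophic Forgetting (CF), the loss of performance on earlier tasks. In the NTK regime, Orthogonal Gradient Descent (OGD; Farajtabar et al., 2020) removes CF when its memory is unlimited (Bennani et al., 2020).

Doan et al. (2021) studied the finite memory case. They expressed the forgetting of projection methods through the similarity of the tasks, and proposed PCA-OGD to use the memory better. This leaves a basic question open. Can some better use of a small memory recover the behavior of unlimited memory, at least when the tasks are very similar?

We answer this question for all learners in the above memory range. Our contributions are the following:

- We determine the minimax forgetting as a function of the horizon and of the task similarity, up to constants in the exponent (Theorem 1).
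- We show that, on nearly identical tasks of condition number $\kappa$, these learners need $\kappa^{\Omega(1)}$ examples, for $\kappa$ as large as $\exp(p^{0.001})$ (Corollary 1). With unlimited memory, $p$ examples suffice.
- We prove a simulation result that replaces a block of an arbitrary learner's computation by a few linear queries, with exponentially small error (Proposition 1).
- We give a learner with nearly linear memory that attains the optimal order of the exponent (Theorem 3).

## 2 Related Works

Memory-based methods include GEM (Lopez-Paz and Ranzato, 2017), PCA-OGD and SketchOGD (Min et al., 2023). For plain fine-tuning of linear models, Evron et al. (2022) proved polynomial forgetting rates under cyclic and random task orders. The random-order rates were improved by Evron et al. (2026), Dereziński and Dong (2026), and Schliserman and Koren (2026). These results concern specific algorithms.

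Chen et al. (2022) proved memory lower bounds for CL in the PAC setting, and Dagan et al. (2019) for linear prediction on worst-case streams. For random examples, Raz (2016) showed that linear equations over $\mathbb F_2$ require quadratic memory or exponentially many samples. Over the reals, Sharan et al. (2019) proved a lower bound of $\Omega(p\log\log(1/\epsilon))$ isotropic samples for accuracy $\epsilon$, recently improved to $\Omega(p\log(1/\epsilon))$ (OpenAI, 2026).

Sharan et al. also conjectured that, for i.i.d. Gaussian data with $\kappa\le\mathrm{poly}(p)$, subquadratic memory forces $p\cdot\mathrm{poly}(\kappa)$ samples. Corollary 1 is incomparable with that conjecture. It reaches stretched-exponential $\kappa$, but it allows less memory and lets the covariance vary slightly.

We borrow several ideas:

- Counting the nearly null directions that a memory can encode comes from Marsden et al. (2022). Blanchard (2024) applied it recursively in an oracle model.
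- Replacing a message by a few revealed linear constraints follows Raz (2016) and Göös et al. (2017).
- The reduction to Krylov spaces is due to Chewi et al. (2023), and splitting a kernel with a coin to Nummelin (1978).
- Our algorithm combines recursion over scales (Kelner et al., 2022), randomly shifted rounding (Saks and Zhou, 1999) and exact linear algebra in linear space (see Liu et al., 2025).

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The orthogonal projection onto $W$ is $P_W$, and TV is the total variation distance. Constants are absolute, and $p$ is sufficiently large.

### 3.2 Continual Learning

A *learner with $s$ bits* has $2^s$ states. On each task it moves to a new state, which is an arbitrary measurable function of the old state, the task, the time and its random coins. Its output $\hat\omega$ is a function of its final state and coins. The model weights count toward the memory. This covers projection, replay, sketching and regularization methods at finite precision.

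### 3.3 NTK framework for Continual Learning

In the NTK regime the model is linear in its weights $\omega\in\mathbb R^p$, with a fixed feature map. Task $\tau\in[T]$ consists of a feature vector $\phi_\tau$ and the exact label $y_\tau=\langle\phi_\tau,\omega^\star\rangle$, where $\|\omega^\star\|\le1$. We take the $\phi_\tau\sim\mathcal N(0,\Sigma_\tau)$ independent. The covariances and $\omega^\star$ are unknown and fixed in advance.

## 4 Analysis of Catastrophic Forgetting for all finite memory learners

### 4.1 Definitions of forgetting and task similarity

**Definition 1 (Forgetting).** $F_T=\frac1T\sum_{\tau\le T}(\langle\phi_\tau,\hat\omega\rangle-y_\tau)^2$.

For a learner that fits each task on arrival, this is the squared drift of Doan et al. (2021), averaged over the source tasks.

**Definition 2 (Aligned tasks).** A sequence is *$\eta$-aligned* if some $\Sigma\preceq I$ satisfies $(1-\eta)\Sigma\preceq\Sigma_\tau\preceq(1+\eta)\Sigma$ for all $\tau$.

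For $\eta\le1/2$ and $T\ge p^2$, concentration of the sample covariance gives, with probability $1-o(1)$,
$$\tfrac14\|\hat\omega-\omega^\star\|_\Sigma^2\le F_T\le2\|\hat\omega-\omega^\star\|_\Sigma^2.\tag{1}$$

Let $F^\star(p,s,T,\eta)$ be the infimum of the bounds on $F_T$ that some learner with $s$ bits achieves with probability $2/3$, for every $\eta$-aligned sequence and every $\omega^\star$.

**Theorem 1 (Minimax forgetting).** There are constants $c,C>0$ such that, whenever
$$p^C\le T\le e^{p^c},\qquad 1/T\le\eta\le1/2,\qquad p\log^4T\le s\le p^{1.001},$$
we have
$$T^{-C\alpha}\le F^\star(p,s,T,\eta)\le T^{-c\alpha},\qquad\alpha=\frac{\log(p/\eta)}{\log p}.$$

*Proof.* Combine (1) with Theorems 2 and 3 below. ∎

The theorem separates the roles of similarity and memory:

- If $\eta\ge p^{-O(1)}$, the exponent is bounded. No choice of stored gradients improves on averaged SGD by more than a constant factor in the exponent.
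- Each further factor $p$ of agreement between the tasks adds one to $\alpha$.
- Aligned tasks all have the same population feature subspace. Principal angles between these subspaces therefore cannot detect the exponent.

### 4.2 Slightly different tasks force a power law

**Theorem 2 (Lower bound).** Let $s\le p^{1.001}$, $p\le T\le\exp(p^{0.001})$ and $1/T\le\eta\le1/2$. For every learner with $s$ bits, there are a unit vector $\omega^\star$ and an $\eta$-aligned sequence with $\Sigma\succeq T^{-C\alpha}I$ on which $\|\hat\omega-\omega^\star\|\ge1/2$ with probability at least $0.9$.

*Proof.* See Appendix Section 6.6. ∎

Taking $\eta=p^{-10}$ and $T$ a small power of $\kappa$ gives the following.

**Corollary 1.** Let $p^C\le\kappa\le\exp(p^{0.001})$. On $p^{-10}$-aligned tasks of condition number at most $\kappa$, a learner with $p^{1.001}$ bits needs $\kappa^c$ examples in the worst case to reach error below $1/2$.

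**The hard sequence.** Set
$$k=\lfloor p^{1/500}\rfloor,\quad m=\lfloor p/k\rfloor,\quad q=k^{108},\quad L=k^{110},\quad J=\lceil\log T/\log k\rceil,$$
$$B=(p/\eta)^{20},\quad N=\lceil p^4/\eta^2\rceil,\quad\sigma_i=B^{-3i},\quad\varepsilon=B^{-15}.$$

A *power-law matrix* is a uniformly random orthogonal conjugate of the $p\times p$ matrix $\mathrm{diag}(1,2^{-2},\dots,m^{-2},0,\dots,0)$. A *key* $\mathsf A$ consists of four independent matrices: two power-law matrices $A_0,A_3$ and two standard Gaussian $m\times p$ matrices $A_1,A_2$. Its covariance is $\Sigma(\mathsf A)=\sum_{i=0}^3\sigma_i^2A_i^\top A_i$.

Draw independent keys $\mathsf A^{(1)},\dots,\mathsf A^{(J)}$, and place the tasks at the first $T$ leaves of a $k$-ary tree of height $J$. Going down from the root, a node $v$ of height $j\ge1$ draws an $N\times p$ matrix $X_v$ with independent rows
$$\mathcal N\big(0,\ \Sigma(\mathsf A^{(j)})+\varepsilon^2\Gamma_{\mathrm{parent}(v)}\big),\qquad\text{and sets}\quad\Gamma_v=X_v^\top X_v/N.$$
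At the root we use $\Gamma_{\mathrm{parent}}=\sigma^2I$, with $\sigma=1$ for the hard sequence. Each task has the covariance $\Gamma_v$ of its parent. The matrices $X_v$ add fresh variation at every time scale, which the learner cannot average away.

**Removing one key.** A *$t$-query procedure* accesses a matrix $X$ through at most $t$ adaptive queries and outputs a state. A query is a column $Xu$ or a row $a^\top X$. Computation and randomness are free. Write $\Pi[\Gamma]$ for the output law of $\Pi$ when its matrix has independent $\mathcal N(0,\Gamma)$ rows.

**Proposition 1 (Simulation).** There is $\gamma\le p^{-9}$ with the following property. Let $(\Pi_\mu)$ be $t$-query procedures on $N\times p$ matrices, indexed by the $2^s$ states, with $t\le L$. For every key $\mathsf A$ there are $q$-query procedures $\Pi_\mu^{\rm cheap}$ and $(t+q)$-query procedures $\Pi_\mu^{\rm costly}$, on matrices with $2N$ rows, such that
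$$\mathbb E_{\mathsf A}\max_\mu\mathrm{TV}\Big(\Pi_\mu[\Sigma(\mathsf A)+\Gamma],\ (1-\gamma)\Pi_\mu^{\rm cheap}[\Gamma]+\gamma\Pi_\mu^{\rm costly}[\Gamma]\Big)=O(e^{-k})$$
for every fixed $\Gamma$ with $e^{-3k^3}I\preceq\Gamma\preceq3\varepsilon^2I$.

*Proof.* See Appendix Section 6.5. ∎

Each key thus lets us merge $k$ blocks of the learner into one. The cheap branch alone is only accurate to $1/\mathrm{poly}(p)$, which is too weak for a tree of superpolynomial size. The costly branch corrects this error, and it is rare enough that costly nodes form small clusters.

### 4.3 Recursive preconditioning exploits the similarity of the tasks

The matching learner preconditions with matrices that are too large to store. It recomputes an entry from new tasks whenever it needs one. If the tasks are similar enough, rounding makes every recomputation return the same value.

Given $\beta$, $\lambda$, $h=\beta/p$ and random offsets $u_j\in[0,1)$, define $P_0=I$ and
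$$C_j=P_j^\top\frac{\Sigma+\lambda I}2P_j,\qquad S_j=h\lfloor C_j/h+u_j\rfloor,\qquad P_{j+1}=\sqrt\beta\,P_j(S_j+2\beta I)^{-1},$$
where the rounding is entrywise.

> **Algorithm 1: Recursive preconditioning**
>
> **Input:** depth $D$ and parameters $\beta,\lambda$.
>
> 1. Replace each feature by $x_\tau=(\phi_\tau+\sqrt\lambda\,\xi_\tau)/\sqrt2$, with $\xi_\tau$ standard Gaussian.
> 2. To read $(S_j)_{ab}$, compute $P_je_a$ and $P_je_b$, average $\langle x_\tau,P_je_a\rangle\langle x_\tau,P_je_b\rangle$ over $\lceil(p/\beta)^{12}\rceil$ new tasks, and round.
> 3. To apply $P_{j+1}$ or its transpose, combine one application of $P_j$ or $P_j^\top$ with one linear solve that reads $S_j$ entry by entry.
> 4. Run SGD from $w=0$ with step $1/(18p)$ on the pairs $(P_D^\top x_\tau,\ y_\tau/\sqrt2)$. Output $P_Dw$.

**Theorem 3 (Upper bound).** For $T$ and $\eta$ as in Theorem 1, a learner with $p\log^4T$ bits achieves $\|\hat\omega-\omega^\star\|_\Sigma^2\le T^{-c\alpha}$ with probability at least $0.9$ on every $\eta$-aligned sequence.

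*Proof.* See Appendix Section 6.7. ∎

## 5 Conclusion

For learners with up to $p^{1.001}$ bits, worst-case forgetting follows a power law whose exponent is set by the similarity of the tasks. The result has three limitations. The constants in the two exponents do not match. The lower bound does not reach all subquadratic memories. Finally, the hard features are Gaussian and very ill-conditioned, so particular networks may forget less.

## 6 Appendix

### 6.1 Conventions

In Sections 6.1–6.6, the hypotheses of Theorem 2 give $s\le kp$, $\log B\le k$, $J\le k/100$ and $k^J\le e^{k/2}$. We put $S=k^7p$, and $n$ always denotes an integer at most $2k^{110}$. *Negligible* means $O(e^{-k})$. All choices of lists and subspaces are made measurably.

The letter $G$ denotes independent standard Gaussian matrices. We discard the event that $\|A_1\|$ or $\|A_2\|$ exceeds $p$, which has probability $e^{-\Omega(p^2)}$. An $n\times m$ Gaussian matrix factors as $RO$, where $R=(GG^\top)^{1/2}$ and $O$ is an independent uniform matrix with orthonormal rows. We have $R\succeq I$ except with probability $e^{-m/3}$.

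**Completion.** Suppose that $(1-\gamma)\tilde P\le P$ up to negligible mass. Sample from $\tilde P$ with probability $1-\gamma$, and otherwise from the normalized positive part of $P-(1-\gamma)\tilde P$. This reproduces $P$ up to negligible TV. We call the second branch the *completion*.

**A smoothing operator.** For integers $b\ge1$, telescoping gives
$$\prod_{a<b}\Big(\frac{b^2}{a^2}-1\Big)=\frac12\binom{2b}b,\qquad\prod_{a>b}\Big(1-\frac{b^2}{a^2}\Big)=\binom{2b}b^{-1}.\tag2$$
Hence the Lagrange weights $c_j=\prod_{i\le p,\,i\ne j}(1-j^2/i^2)^{-1}$ satisfy $|c_j|\le2$. They sum to one, and for smooth $\Phi$,
$$\Big|\Phi(0)-\sum_{j=1}^pc_j\Phi(j^2/p^2)\Big|\le\sup_{[0,1]}|\Phi^{(p)}|/p!.\tag3$$

Given $\rho>0$ and subspaces $\mathcal Z\subseteq\mathbb R^n$ and $W\subseteq\mathbb R^p$, let
$$\mathcal G_j\psi(H)=\mathbb E\,\psi\big(H+\tfrac{j\rho}pP_{\mathcal Z^\perp}GP_{W^\perp}\big),\qquad K=\sum_jc_j\mathcal G_j,\qquad K_+=\sum_j\mathcal G_j.$$
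Let $\psi$ take values in nonnegative vectors of mass at most one. If $\Delta=P_{\mathcal Z^\perp}\Delta P_{W^\perp}$ and $\|\Delta\|_F\le2p\rho/B^2$, then entrywise
$$|K\psi(H+\Delta)-K\psi(H)|\le B^{-1}K_+\psi(H),\tag4$$
up to an error of mass $e^{-p}$. Indeed, within $p$ standard deviations of the mean, the shifted and unshifted Gaussian densities have log-ratio at most $4p^3/B^2$ in absolute value. The mass outside that ball is $e^{-\Omega(p^2)}$.

### 6.2 Nearly null directions are hard to find

A *chain* for $A$ is a sequence with $\|Av_i\|<\delta\,\mathrm{dist}(v_i,\mathrm{span}(v_1,\dots,v_{i-1}))$ for all $i$, where $\delta=p^{-12}$.

**Lemma 1.** Let $A$ be a power-law matrix and $1\le r\le k^9$. Suppose that a randomized adaptive algorithm evaluates $Au$ for at most $\Lambda=k^{120}$ vectors $u$. Their span contains a chain of length $r$ with probability at most $e^{-rm}$.

*Proof.* We express the queries as polynomials in $A$, and show that these polynomials cannot be small on the spectrum.

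*Reduction to polynomials.* Start from $V_0=0$. Given $V_i$ and the next query $u$, choose a unit vector $e\perp V_i$ with $u\in V_i+\mathbb Re$. Let $z_{i+1}$ be a standard Gaussian vector of $V_i$ plus $\chi e$, where $\chi$ has the chi distribution with $p-\dim V_i$ degrees of freedom. Set $V_{i+1}=V_i+\mathrm{span}(e,Au)$.

By induction, the conditional law of $A$ is invariant under the rotations fixing $V_i$ pointwise. These rotations fix $z_1,\dots,z_i$ and can make $e$ uniform in $V_i^\perp$. Up to a common rotation, we may therefore take the $z_i$ to be independent standard Gaussians, independent of $A$.

Every vector in the query span equals $\sum_jP_j(A)z_j$, with $\deg P_j\le\Lambda$. Fix a linear choice of $P=(P_j)$. In the eigenbasis of $A$, let $g_a\in\mathbb R^\Lambda$ be the rows of $[z_1,\dots,z_\Lambda]$. The vector has coordinates $\langle g_a,P(a^{-2})\rangle$ for $a\le m$, and $\langle g_a,P(0)\rangle$ for $a>m$. We may assume $\|[z_1,\dots,z_\Lambda]\|\le p$.

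*Normalization.* On the span of a chain, the singular values of $A$ are at most one and have product at most $p^{-12r}$. So there are positive integers $e_1,\dots,e_h$ with sum $r$ such that the $i$th smallest singular value is at most $p^{-6e_i}$.

For $i=1,\dots,h$, choose a unit vector in the span of the first $i$ singular vectors whose polynomial satisfies $P^{(i)}_{j_l}(0)=0$ for all $l<i$. Its component in $\ker A$ has norm at least $1/2$. Hence some entry $j_i$ of $P^{(i)}(0)$ has modulus at least $p^{-2}$. After rescaling,
$$P^{(i)}_{j_i}(0)=1,\qquad P^{(i)}_{j_l}(0)=0\ \ (l<i),\qquad|\langle g_a,P^{(i)}(a^{-2})\rangle|\le p^{-2e_i}\ \ (a\le m).$$

For each $i$, these are linear constraints on at most $2\Lambda^2$ coefficients. Replace $P^{(i)}$ by the least-norm solution. By the optimality conditions and Carathéodory's theorem, it is determined by at most $2\Lambda^2$ of the $g_a$. There are $\exp(O(r\Lambda^2\log p))$ choices for these indices and for the $e_i,j_i$. Fix one choice and condition on the selected rows.

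*The remaining rows.* The polynomial $D(x)=\det[P^{(i)}_{j_l}(x)]$ has $D(0)=1$ and degree at most $r\Lambda$. By the Gaussian density bound, each remaining row independently satisfies its constraints with probability at most $p^{-2r}/|D(a^{-2})|$.

Consider a factor $1-wx$ of $D$. For real $x$ its modulus is at least $|1-x\,\mathrm{Re}\,w|$. If $\mathrm{Re}\,w\notin(0,2m^2)$, this is at least one at every $a^{-2}$. Otherwise put $b=\min(m,\lfloor\sqrt{\mathrm{Re}\,w}\rfloor)$. By (2), the product of $|1-\mathrm{Re}\,w/a^2|$ over $a\in[m]\setminus\{b,b+1\}$ is at least $1/8$, and each term is at most $2m^2$.

Delete the selected indices and these two indices for each factor. The product of $|D(a^{-2})|$ over the remaining indices is at least $\exp(-O(r^2\Lambda^3\log p))$. At least $m/2$ indices remain, so the total probability is at most $p^{-rm}e^{O(k^{379})}+e^{-\Omega(p^2)}\le e^{-rm}$. ∎

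### 6.3 Sampling and smoothing with a fixed key

We use Theorem 1(i) of Chen et al. (2015) in the following form. If $X_1,\dots,X_\ell$ are standard Gaussian vectors that are jointly Gaussian with covariance at most $uI$, then $\mathbb E\prod_if_i(X_i)\le\prod_i(\mathbb Ef_i(X_i)^u)^{1/u}$ for nonnegative $f_i$.

Let $O$ be a uniform $n\times m'$ matrix with orthonormal rows, where $m/2\le m'\le m$. It is *$\theta$-far* from a list of such matrices if $\|OO'^\top\|<\theta$ for every $O'$ in the list. For a fixed unit vector $a$, a list of length $\ell$ and $n\le\theta^2m/100$, concentration on the sphere gives
$$\Pr\big[\max_{O'}\|a^\top OO'^\top\|\ge\theta/2\big]\le\ell e^{-\theta^2m/100}.\tag5$$

**Lemma 2.** Let $A$ be a standard Gaussian $m'\times p$ matrix, and let $\psi:\mathbb R^{n\times p}\to[0,1]$ have Gaussian mean $\bar\psi$. Each of the following holds with probability at least $1-e^{-S}$ over $A$.

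(a) For given $\ell$ and $\theta$, some list of length $\ell$ satisfies
$$\mathbb E_O\big[\psi(OA)\mathbf 1\{O\text{ is }\theta\text{-far}\}\big]\le e^{S/\ell}\,\bar\psi^{1/(1+\ell\theta)}.$$

(b) If $\bar\psi\le e^{-m/10}$, then $\mathbb E_O\psi(OA)\le e^{-2p/k^{20}}$.

*Proof.* Let $M(A)$ be the minimum over lists of the left side of (a). It is attained, by compactness and lower semicontinuity. Integrating independent copies $O_1,\dots,O_\ell$ one at a time gives
$$M(A)^\ell\le\mathbb E_{O_1,\dots,O_\ell}\Big[\prod_i\psi(O_iA)\,\mathbf 1\{\text{pairwise }\theta\text{-far}\}\Big].$$
For fixed pairwise far matrices, the $O_iA$ are standard Gaussians with joint covariance at most $(1+\ell\theta)I$. Thus $\mathbb EM^\ell\le\bar\psi^{\ell/(1+\ell\theta)}$, and Markov's inequality gives (a).

For (b), take $\ell=1/\theta=k^9$. The far matrices contribute at most $e^{p/k^2-m/20}$. By (5) and a $1/2$-net, the others have probability at most $5^n\ell e^{-m/(100k^{18})}$. ∎

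The next lemma shows that two matrices of the key make any bounded function smooth outside a few directions. Let
$$Y=\sigma_2G_2A_2+\sigma_3G_3A_3+H\in\mathbb R^{n\times p}.$$

**Lemma 3.** Fix a random seed $\zeta$, subspaces $\mathcal Z=\mathcal Z(\zeta)$ and a function $g(\zeta,Y)\in[0,1]$, all independent of $A_2,A_3$. With probability at least $1-e^{-S}$ over $A_3$, there is a subspace $W_0$ of dimension at most $k^9$ with the following property.

Fix $W\supseteq W_0$ and $\rho\le\sigma_3/B$. Let $(\zeta,H)$ be independent of $A_2,G_2,G_3$, with $\|H\|_F\le\sigma_3$ except with probability $e^{-p}$. Then, with probability at least $1-e^{-S}$ over $A_2$,
$$\mathbb E\,\Big|\mathbb E\big[(g-Kg)(\zeta,Y)\mid\zeta,H,G_2,P_{\mathcal Z}G_3\big]\Big|\le e^{-p/k^{20}}.$$

*Proof.* We first treat $A_2$ as freshly drawn, using Fourier analysis, and then fix it using Lemma 2.

Let $C=\sigma_2RG$, which has the law of $\sigma_2G_2A_2$ for fresh $A_2$. Let $U$ be uniform on the Frobenius ball $\mathcal B$ of radius $\sigma_2$. Given $R\succeq I$, Jensen's inequality shows that the density of $C$ is at most twice that of $C+U$. Define
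$$g_{\zeta,C}(x)=g(\zeta,C+x)\,\mathbf 1\{\|x\|_F\le\sigma_2(1+1/(np))\}.$$
Let $\nu$ be the measure on pairs $(\zeta,\xi)$ with density $\mathbb E_C|\hat g_{\zeta,C}(\xi)|^2/\mathrm{vol}(\mathcal B)$ given $\zeta$, where the Fourier transform is unitary. Its mass is at most $3$, and it does not depend on $A_2,A_3$.

Call $\xi$ *bad for $W$* if its row space contains $v$ with $\|A_3v\|<\delta\,\mathrm{dist}(v,W)$. Suppose that every $W$ of dimension less than $r=k^9$ has bad mass at least $3e^{-m/2}$. Then $r$ independent draws from the subprobability $\nu/3$ contain a chain in their row spaces with probability at least $e^{-rm/2}$. By Lemma 1, applied to their $rn$ rows, such $A_3$ have probability at most $e^{-rm/2}\le e^{-S}$. For any other $A_3$, choose $W_0$ with bad mass below $3e^{-m/2}$.

The inner expectation in the lemma acts on $g$ by the Fourier multiplier
$$e^{-\sigma_3^2x^2/2}\,(1-\hat K(\xi)),\qquad x=\|P_{\mathcal Z^\perp}\xi A_3\|_F.$$
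Its modulus is always at most $3p$. If $\sigma_3x\ge p$, it is at most $e^{-p}$. If $\sigma_3x<p$ and $\xi$ is not bad for $W_0$, then $\rho\|P_{\mathcal Z^\perp}\xi P_{W^\perp}\|_F\le\rho x/\delta\le1$, and (3) bounds it by $1/p!$.

Let $\Psi(C)\le3p$ be the left side of the lemma with $\sigma_2G_2A_2$ replaced by a fixed matrix $C$. Except with probability $O(e^{-p})$, the other added matrices have total norm at most $3p\sigma_3\le\sigma_2/(np)$. So in $\Psi(C+U)$ we may replace $g$ by $g_{\zeta,C}$. Cauchy–Schwarz and Plancherel's identity then give $\mathbb E\Psi(C+U)=O(pe^{-m/4})$.

Hence $\psi(X)=\mathbb E_R\Psi(\sigma_2RX)/(3p)$ has Gaussian mean at most $e^{-m/10}$, and Lemma 2(b) applies. ∎

### 6.4 A state retains only a few linear measurements

**Lemma 4.** Let $f$ be a randomized map from $\mathbb R^{n\times p}$ to $2^{s+1}$ values, and let $X=\sum_{i=1}^3\sigma_iG_iA_i+H$. There is a $(q/2)$-query procedure on $H$, depending only on $f,A_1,A_2,A_3$, with the following property. For each fixed $H$ with $\|H\|_F\le B^{-14}$, with probability at least $1-e^{-S/2}$ over $A_1,A_2,A_3$, its output law $\tilde P$ satisfies
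$$(1-p^{-10})\tilde P\le\mathrm{Law}(f(X))$$
up to negligible mass.

*Proof.* We reveal a few rows so that the output has a moderate likelihood ratio, and then apply Lemma 3 to that ratio.

Write $G_1=RO$ and $X=\sigma_1R(OA_1+\tilde Y)$, where $\tilde Y=R^{-1}Y/\sigma_1$ and $Y$ is as in Lemma 3. The procedure draws $R$ itself. By Markov's inequality, it suffices to treat each fixed $R\succeq I$ with failure probability $e^{-3S/4}$. We absorb $\sigma_1R$ into $f$. Except with negligible probability, $\|\tilde Y\|_F\le1$.

*Step 1: selecting rows.* Put $\ell=k^{29}$ and $\theta=k^{-52}$. After drawing the output $\mu$, build an orthonormal sequence $Z$ in $\mathbb R^n$ as follows, starting from the empty one.

Let $o=Z^\top O$ and $z=oA_1+Z^\top\tilde Y$, and let $O_\perp,\tilde Y_\perp$ be the remaining rows. Given $o$, the matrix $O_\perp$ is uniform in the orthogonal complement of the rows of $o$. The restriction of $A_1$ to that complement is independent of $oA_1$. Take the minimizing list of Lemma 2(a) for
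$$\psi(x)=\Pr[f(z,x+\tilde Y_\perp)=\mu].$$
If $O_\perp$ is $\theta$-far from the list, or no rows remain, stop. Otherwise append a vector $a$ from a fixed $1/2$-net of the unit sphere of $Z^\perp$ with $\|a^\top OO'^\top\|\ge\theta/2$ for some listed $O'$.

By (5) and a union bound over $\mu$ and the net vectors, the sequence reaches length $k^{107}$ with probability at most $2^{s+1}(5^n\ell e^{-\theta^2m/100})^{k^{107}}$. This is negligible. There are at most $e^{k^{218}}$ shorter sequences, and all sums over $Z$ range over them.

*Step 2: bounding the likelihood ratio.* For fixed $Z$, let $\lambda_Z(\mu\mid o,Y)$ be the conditional probability of ending with $(Z,\mu)$. Define
$$Q(\mu\mid z)=\Pr[f(z,G)=\mu],\qquad V(\mu\mid z)=\tfrac12\big(Q(\mu\mid z)+2^{-s-1}\big).$$
Put $\vartheta=\ell\theta=k^{-23}$. When $\|\tilde Y\|_F\le1$, Hölder's inequality for a Gaussian shift gives $\bar\psi\le e^{1/\vartheta}Q^{1-\vartheta}$. By Lemma 2(a), for each such $(Z,\mu,o,Y)$,
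$$\lambda_Z\le e^{S/\ell+1/\vartheta}Q^{1-2\vartheta}\le e^bV,\qquad b=p/k^{21},$$
except with probability $e^{-S}$ over $A_1$.

Let $\tilde\lambda_Z=\min(\lambda_Z,e^bV)$ and $\pi_Z(H)=\mathbb E_{o,Y}\tilde\lambda_Z(\cdot\mid o,Y)$. This is a nonnegative vector indexed by $\mu$, and we write $\bar\pi_Z(H)$ for its mass. For every $H$ we have $\sum_Z\pi_Z(H)\le\mathrm{Law}(f(X))$. At the given $H$, Markov's inequality shows that the missing mass is negligible, except with probability $e^{-0.9S}$.

*Step 3: smoothing.* We apply Lemma 3 twice, and let $W$ be the sum of the two resulting subspaces. If either subspace does not exist, the procedure outputs anything.

In the first application, the seed is a uniformly chosen $Z$, the subspace $\mathcal Z$ is zero, $\rho=B^{-10}$, and $g=\mathbb E_o\sum_\mu\tilde\lambda_Z$. We denote its operators by $K,K_+$.

In the second, $\mathcal Z=R^{-1}\mathrm{span}(Z)$ and $\rho'=B^{-12}$, with operators $\mathcal G'_j,K',K'_+$. The seed consists of $Z$, $o$ and a uniform variable used to draw $\mu\sim V(\cdot\mid z)$. We take $g=\tilde\lambda_Z(\mu\mid o,Y)/(e^bV(\mu\mid z))$. The drawn $\mu$ depends on $Y$ only through $P_{\mathcal Z}Y$, so it is constant inside the inner expectation of Lemma 3.

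Since $k^{218}+b\ll p/k^{20}$, the sums
$$\sum_Z\|\pi_Z(H)-K'\pi_Z(H)\|_1\qquad\text{and}\qquad\sum_Z\mathbb E|\bar\pi_Z(H')-K\bar\pi_Z(H')|\tag6$$
are at most $e^{-b}$. Put $H_0=HP_W$ and $H_Z=H-P_{\mathcal Z^\perp}HP_{W^\perp}$, with the second $\mathcal Z$. We use the second bound for $H'=H$, and for $H'$ equal to $H_Z$ plus the noise of $\mathcal G'_j$, for each $j\le p$. The total failure probability is $O(pe^{-S})$.

*Step 4: the procedure.* Define $x_Z=K\bar\pi_Z(H_0)$, $y_Z=K_+\bar\pi_Z(H_0)$ and
$$a_Z=(x_Z-5py_Z/B)_+,\qquad e_Z=\big(K'\pi_Z(H_Z)-K'_+\pi_Z(H_Z)/B\big)_+.$$
The procedure queries $HW$ and draws $Z$ proportionally to $a_Z$. It then queries $P_{\mathcal Z}H$ and draws $\mu$ proportionally to $e_Z$. A zero weight vector is handled arbitrarily. This takes at most $2k^9+k^{107}\le q/2$ queries.

The following inequalities hold up to errors whose sum over $Z$ is negligible. By (4) and (6),
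$$e_Z\le\pi_Z(H),\qquad|\bar\pi_Z(H)-x_Z|\le y_Z/B,\qquad|\mathcal G'_j\bar\pi_Z(H_Z)-x_Z|\le y_Z/B.$$
Since $\sum_jc_j=1$, $|c_j|\le2$ and $|x_Z|\le2y_Z$, the last inequality gives $\|e_Z\|_1\ge a_Z$. Since $\sum_Zy_Z\le p$, the middle one gives $\sum_Za_Z\ge1-6p^2/B\ge1-p^{-10}$. Therefore
$$(1-p^{-10})\tilde P\le\sum_Ze_Z\le\sum_Z\pi_Z(H)\le\mathrm{Law}(f(X)).\qquad∎$$

### 6.5 Proof of Proposition 1

We use $A_0$ to eliminate the column queries, and Lemma 4 to compress the row queries. Fix $\mu$. Write the input of $\Pi_\mu$ as $X=G_0A_0+Y$, where now $Y=\sum_{i=1}^3\sigma_iG_iA_i+H$ and $H$ has $\mathcal N(0,\Gamma)$ rows. Let $\Sigma_Y$ be the row covariance of $Y$.

The simulator draws $G_1,G_2,G_3$, so a query to $Y$ costs one query to $H$. Except with negligible probability, $\|Y\|\le B^{-2}$.

*Step 1: absorbing column queries.* Fix $Y$ and a subspace $W$ for which $YW$ is known. We may assume that the row queries are orthonormal. Let $U$ be the span of the column queries made so far. The run *leaves $W$* when $U$ first contains a vector $v$ with $\|A_0v\|<\delta\,\mathrm{dist}(v,W)$.

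Let $e_1,e_2,\dots$ be the orthonormal basis of $A_0U$ obtained in query order. Until the run leaves $W$, the rule $M(A_0v)=P_{W^\perp}v$ defines a linear map on $A_0U$ of norm at most $1/\delta$. From the leaving query onward, set $Me_i=0$ for each new $e_i$.

The simulator generates the vectors $g_i=(G_0+YM)e_i$ and the queried rows $a^\top G_0$. It answers using
$$Xu=(G_0+YM)A_0u+Y(u-MA_0u),\qquad a^\top X=(a^\top G_0)A_0+a^\top Y.$$
Before leaving, $u-MA_0u\in W$, so the last term of the first formula is known. After leaving, it costs one query. A row always costs one query.

Given the past, $G_0$ is standard Gaussian on the block orthogonal to the queried rows and to the earlier $e_i$. A new row of $G_0$ therefore has the known coordinates $a^\top g_i-(a^\top Y)Me_i$, and its other coordinates are standard Gaussian. A new $g_i$ is known along the queried rows. On their complement it is a standard Gaussian shifted by the projection of $YMe_i$, which has norm at most $p^{12}/B^2$.

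This shifted Gaussian dominates $1-1/B$ times the unshifted one, up to mass $e^{-p}$. Toss in advance $L$ coins with heads probability $1/B$, one for each $g_i$. On tails, omit the shift. On heads, query $YMe_i$ if $Me_i\ne0$, and use the completion. This simulates $\Pi_\mu$ with negligible error and at most $t$ queries.

The *plain run* is the all-tails simulation, stopped with output $\bot$ if it leaves $W$. It makes only row queries to $Y$, and it accesses $A_0$ through one product per query.

*Step 2: choosing $W$.* To *open* a unit vector $w\perp W$, query $Yw$ and add $w$ to $W$. Then query the row of $Y$ in the unit direction that $Yw$ adds to the column space of $YW$. After any adaptive sequence of openings, Gaussian conditioning shows that the rows orthogonal to this column space are independent. Each has the law $\mathcal N(0,\Sigma_Y)$ conditioned to be orthogonal to $W$.

Put $r=k^3$ and $n=t+r$, and suppose $\dim W\le r$. Let $Y'$ be an independent $n\times p$ matrix with $\mathcal N(0,\Sigma_Y)$ rows, built from $n$ further rows $H'$ of the simulator's input. Orthonormal combinations of its rows that annihilate $Y'W$ supply $t$ independent rows with that same conditional law. Thus the output of the plain run can be generated as $f_{\mathfrak a}(Y')$. Here $\mathfrak a$ is the record of the openings, and the map $f_{\mathfrak a}$ depends only on $\mu,A_0,\mathfrak a$.

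Start from $W=0$ and consider the plain run on the test input $\sigma_1RG$ in place of $Y'$. While it outputs $\bot$ with probability at least $e^{-m/2}$, sample such a run, and open the component orthogonal to $W$ of a vector witnessing that it leaves. Abort after $r$ openings.

An abort produces a chain of length $r$ for $A_0$. If each sampled run is replaced by an unconditioned one, we obtain an algorithm covered by Lemma 1, and we lose a factor of at most $e^{m/2}$ per opening. So the abort probability is at most $e^{-rm/2}$. This remains negligible after summing over the $2^s$ states.

*Step 3: the record reveals little about the key.* Fix $\mu$, $A_0$, a record $\mathfrak a$ that did not abort, and $H'$ with $\|H'\|_F\le B^{-14}$. The last condition fails with negligible probability. Write $Y'=\sigma_1R(OA_1+\tilde Y)$ and set
$$\psi(x)=\Pr\big[f_{\mathfrak a}(\sigma_1R(x+\tilde Y))=\bot,\ \|\tilde Y\|_F\le1\big].$$
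Cauchy–Schwarz gives $\bar\psi\le2e^{-m/4}$. By Lemmas 2(b) and 4, outside a set of $(A_1,A_2,A_3)$ of probability $2e^{-S/2}$, the output $\bot$ has negligible probability and the conclusion of Lemma 4 holds for $f_{\mathfrak a}$.

The actual record depends on $A_1,A_2,A_3$, so we bound its density. Given the earlier record, the choice of $w$ does not involve these matrices, and the new direction in $\mathbb R^N$ is uniform. The new row lies in the previous $W^\perp$. Its coordinate along $w$ is a scaled chi variable, and the other coordinates are conditionally Gaussian.

Since $\Sigma_Y\succeq e^{-3k^3}I$, this row has density at most $e^{3k^3p/2}$. Its norm is at most one when $\|Y\|\le B^{-2}$. On that event, the law of $\mathfrak a$ is at most $e^{2k^6p}$ times the law in which the rows are uniform in unit balls. The latter does not depend on $A_1,A_2,A_3$. The failure probabilities therefore sum over $\mu$ to at most $2^{s+1}e^{2k^6p-S/2}$, which is negligible.

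*Step 4: the two branches.* Both branches first perform the openings, at a cost of at most $2r$ queries. Toss one more coin, with heads probability $p^{-10}$.

- If all coins are tails, run the procedure of Lemma 4 on $H'$. This is the cheap branch, and it makes at most $2r+q/2\le q$ queries.
- If only the last coin is heads, read all $n$ rows of $H'$ and use the completion.
- Otherwise, run the simulation of Step 1.

The last two cases form the costly branch, which makes at most $t+3r\le t+q$ queries. Its probability is $\gamma=1-(1-1/B)^L(1-p^{-10})\le p^{-9}$. On an abort or on $\bot$, output any state. ∎

### 6.6 Proof of Theorem 2

We show that the learner's final state has almost the same law for $\sigma=1$ and for $\sigma=0$. In the second case $\omega^\star$ is not identifiable.

*Alignment.* Except with probability $2e^{-p/2}$, each $\Gamma_v$ is within a factor $1\pm5\sqrt{p/N}$ of its conditional mean. Hence, with probability $1-o(1)$, all task covariances are within a factor $1\pm\eta$ of
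$$\Sigma=\sum_{j\le J}\varepsilon^{2(j-1)}\Sigma(\mathsf A^{(j)})+\varepsilon^{2J}\sigma^2I\preceq2I.$$
Dividing the features by $\sqrt2$ gives the required normalization. For $\sigma=1$, the smallest eigenvalue is then at least $\varepsilon^{2J}/2\ge T^{-C\alpha}$. For $\sigma\in\{1,e^{-k^3}\}$, every matrix $\varepsilon^2\Gamma_v$ satisfies the hypothesis of Proposition 1 on the same event.

*From $\sigma=1$ to $\sigma=e^{-k^3}$.* Fix $\omega^\star$ and the learner's coins. A feature below a node $v$ of height one can be generated as $g^\top X_v/\sqrt N$, with $g$ standard Gaussian. So the learner's work below $v$ is a family of $k$-query procedures on $X_v$, indexed by the incoming state.

Suppose that we have such a family for every node of height $j<J$, depending only on lower keys and on earlier simulation coins. Condition on these, and on everything above height $j$. The key $\mathsf A^{(j)}$ keeps its original law.

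Apply Proposition 1 at each node, with an independent coin choosing the branch. The input of the new procedure can be generated as $\varepsilon GX_{\rm parent}/\sqrt N$, so each of its queries is one query to $X_{\rm parent}$. Concatenating the $k$ children of a node gives the families of height $j+1$.

It remains to check that the query counts stay at most $L$. Let the *cluster* of $v$ consist of $v$ and the descendants reached from it through costly nodes only. The counts satisfy
$$t_v\le kq+\sum_{\text{costly children }u}t_u,$$
so $t_v$ is at most $kq$ times the size of the cluster. There are at most $(ek)^{k+1}$ subtrees with $k+1$ nodes rooted at $v$. Thus $\Pr[t_v>L]\le(ek)^{k+1}\gamma^k$, which is negligible. The tree has at most $2e^{k/2}$ nodes, so all errors sum to $o(1)$.

We are left with one $L$-query procedure at the root, which depends neither on $\sigma$ nor on $\mathsf A^{(J)}$. Apply Step 1 of Section 6.5 with $W=0$. With probability $1-o(1)$ all coins are tails, and by Lemma 1 the run does not leave.

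The output is then a randomized function of $A_0$ and of $L$ rows $\sigma_1R(OA_1+\tilde Y)$. After averaging over $A_1$, the matrix $OA_1$ is standard Gaussian and independent of $(R,\tilde Y)$. Also $\|\tilde Y\|_F=o(1)$ with probability $1-o(1)$. So $\tilde Y$ can be deleted at a cost of $o(1)$ in TV, and the resulting law does not depend on $\sigma$.

*From $\sigma=e^{-k^3}$ to $\sigma=0$.* Couple the two trees by using the same Gaussian matrices in
$$X_v=\sum_i\sigma_iG_{v,i}A_i+\varepsilon G_vX_{\rm parent}/\sqrt N,$$
where the last term is $\varepsilon\sigma G_v$ at the root. Condition on the whole construction except the matrix $A_1$ of the lowest key. A feature is then $x=\sigma_1a^\top A_1+h_\sigma$, where $(a,h_\sigma,h_0)$ is independent of $A_1$. Up to negligible events, $a$ is Gaussian with covariance at least $I/4$, and $\|h_\sigma-h_0\|\le\sigma$.

Let $\psi(x)$ indicate a transition between two given states. Take $K$ with $n=1$, $\mathcal Z=0$, $W=0$ and $\rho=\sqrt\sigma$. In either tree, we claim that
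$$\mathbb E_{A_1}\big(\mathbb E(\psi-K\psi)(x)\big)^2\le e^{-k^2p/10}.\tag7$$

To see this, write the square using two independent features $x,x'$. Given their coefficients and $a'^\top A_1$, the vector $x$ is Gaussian with covariance $vI$, where $v=\sigma_1^2\,\mathrm{dist}(a,\mathbb Ra')^2$. The Gaussian density bound gives $\Pr[v<\rho]\le\rho^{m/3}$.

Suppose $v\ge\rho$, and let $\Phi(u)$ be the mean of $\psi$ at variance $v+u\rho^2$. A Gaussian density with complex variance $z$ has $L^1$ norm $(|z|/\mathrm{Re}\,z)^{p/2}$. So $\Phi$ is analytic and bounded by $2$ within distance $1/(p\rho)$ of $[0,1]$. Cauchy's estimate and (3) bound the conditional mean of $(\psi-K\psi)(x)$ by $2(p\rho)^p$. Since $|\psi-K\psi|\le3p$, this proves (7).

Summing the square root of (7) over the $4^s$ pairs of states gives a negligible quantity. Hence we may replace every $\psi$ by $K\psi$. After this replacement, a shift of norm $\sigma$ changes the transition probabilities by $O(p^2\sqrt\sigma)$ in total. Over $T$ steps the error is $o(1)$.

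*Conclusion.* Draw $\omega^\star$ uniformly from the unit sphere. For $\sigma=0$, all features lie in a subspace $V$ that is independent of $\omega^\star$ and has dimension at most $4mJ\le p/25$. The output is independent of the direction of $P_{V^\perp}\omega^\star$, whose norm exceeds $0.9$ with probability $1-o(1)$. Hence $\|\hat\omega-\omega^\star\|\ge1/2$ with probability $1-o(1)$.

By the two comparisons, the same holds for $\sigma=1$. Averaging gives a fixed $\omega^\star$ and a fixed aligned sequence. ∎

### 6.7 Proof of Theorem 3

We show that each level of Algorithm 1 improves the conditioning by a power of $\beta$ and multiplies the number of tasks by $\mathrm{poly}(p)$. Assume first that $p^5\eta\le\beta\le1/p$ and $8\le D\le\log T$, and put $\lambda=2\beta^{D/2}$.

*Conditioning.* We have $\|S_j-C_j\|\le\beta$, so $S_j+2\beta I\succeq C_j+\beta I$ and $C_{j+1}\preceq I$. With $a_j=\|C_j^{-1/2}\|$,
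$$a_{j+1}=\beta^{-1/2}\|C_j^{-1/2}(S_j+2\beta I)\|\le\beta^{-1/2}+3\beta^{1/2}a_j.$$
Since $a_0\le\beta^{-D/4}$ and $3\beta^{1/2}\le\beta^{1/4}$, we get $C_D\succeq(\beta/9)I$.

*Consistent rounding.* Draw each $u_j$ uniformly from the multiples of $p^{-5}$ in $[0,1)$. It is independent of $C_j$. With probability $1-o(1)$, no entry of any $C_j/h+u_j$ is within $3p^{-4}$ of an integer.

An estimate of an entry of $C_j$ has bias at most $\eta\le h/p^4$. By Bernstein's inequality, its sampling error is at most $h/p^4$, except with probability $e^{-p}$. So, with probability $1-o(1)$, every read returns the exact entry of $S_j$.

*Resources.* Store vectors with $b=O(\log^2T)$ bits per coordinate. All relevant matrix norms are at most $e^{O(\log^2T)}$, so this precision makes the arithmetic errors smaller than the margins above and below.

The matrix $(S_j+2\beta I)/h$ has integer entries, and we solve its systems by Cramer's rule. A determinant modulo a prime larger than $p$ follows from the traces of the first $p$ powers, by Newton's identities. These traces need only $O(p)$ stored residues. Chinese remaindering then recovers the determinant, which has $O(pb)$ bits.

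A solve thus takes $p^{O(1)}$ entry reads and $O(pb)$ bits. The recursion uses $O(Dpb)\le p\log^4T$ bits in total, and one application of $P_D$ consumes $p^{O(D)}\beta^{-12}$ tasks.

*SGD.* Put $w^\star=P_D^{-1}\omega^\star$, $z=P_D^\top x_\tau$ and $u=\langle z,w-w^\star\rangle$. The residual is $u+\nu$, where $\nu=\sqrt{\lambda/2}\,\langle\xi_\tau,\omega^\star\rangle$. The Gaussian fourth moment formula gives $\mathbb E\|z\|^2(u+\nu)^2\le9p(\mathbb Eu^2+\mathbb E\nu^2)$. So one step satisfies
$$\mathbb E\|w_{\rm new}-w^\star\|^2\le\mathbb E\|w-w^\star\|^2-\frac{\mathbb Eu^2-3\mathbb E\nu^2}{36p}.\tag8$$
Here $\mathbb Eu^2\ge(\beta/18)\mathbb E\|w-w^\star\|^2$ and $\|w^\star\|^2\le9/\beta$. After $(p/\beta)^{O(1)}$ steps,
$$\mathbb E\|P_Dw-\omega^\star\|_\Sigma^2\le2\,\mathbb E\|w-w^\star\|^2=O(\lambda/\beta).$$
The whole algorithm consumes at most $p^{C_1D}\beta^{-C_1}$ tasks, for a constant $C_1\ge5$.

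If $\eta\le p^{-2C_1}$, take $\beta=\eta^{1/(2C_1)}$ and $D=\lfloor\log T/(2C_1\log p)\rfloor$. These choices satisfy our assumptions and use at most $T$ tasks, since $\eta\ge1/T$. The error is $O(\beta^{D/2-1})=T^{-\Omega(\alpha)}$.

If $\eta>p^{-2C_1}$, then $\alpha=O(1)$. Take $D=0$ and $\lambda=0$, and output the average iterate. Summing (8) gives an expected error of $O(p/T)$. In both cases Markov's inequality completes the proof. ∎

## References

Bennani, M. A., Doan, T., and Sugiyama, M. (2020). Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942.

Blanchard, M. (2024). Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*. arXiv:1306.2410.

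Chen, X., Papadimitriou, C., and Peng, B. (2022). Memory bounds for continual learning. *FOCS*.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. (2023). Query lower bounds for log-concave sampling. *FOCS*.

Dagan, Y., Kur, G., and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.

Dereziński, M. and Dong, X. (2026). Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909.

Doan, T., Bennani, M., Mazoure, B., Rabusseau, G., and Alquier, P. (2021). A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. *AISTATS*.

Evron, I., Moroshko, E., Ward, R., Srebro, N., and Soudry, D. (2022). How catastrophic can catastrophic forgetting be in linear regression? *COLT*.

Evron, I., Levinstein, R., Schliserman, M., Sherman, U., Koren, T., Soudry, D., and Srebro, N. (2026). From continual learning to SGD and back: Better rates for continual linear models. *ALT*.

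Farajtabar, M., Azizan, N., Mott, A., and Li, A. (2020). Orthogonal gradient descent for continual learning. *AISTATS*.

Göös, M., Pitassi, T., and Watson, T. (2017). Query-to-communication lifting for BPP. *FOCS*.

Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., and Yuan, H. (2022). Big-step-little-step: Efficient gradient methods for objectives with multiple scales. *COLT*.

Liu, Y., Nguyen, H.-A., and Yang, J. (2025). Numerical linear algebra in linear space. arXiv:2507.02433.

Lopez-Paz, D. and Ranzato, M. (2017). Gradient episodic memory for continual learning. *NeurIPS*.

Marsden, A., Sharan, V., Sidford, A., and Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *COLT*.

Min, Y., Wright, B., Bernstein, J., and Azizan, N. (2023). SketchOGD: Memory-efficient continual learning. arXiv:2305.16424.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*.

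OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*.

Saks, M. and Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*.

Schliserman, M. and Koren, T. (2026). Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
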